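# On the price of equal weights in species sampling mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract:** A species sampling prior can have full support even if it consists of a random number $K$ of atoms, all of size $1/K$. We find how fast the posterior of the resulting mixture contracts in Hellinger distance, up to factors $n^{o(1)}$. First, let the kernel be smooth and strongly identifiable, with parameter in a cube, and let the true density be a finite mixture. We give the exact contraction exponent for every law of the weights. For equal weights, under a mild lower bound on the law of $K$, it is $\mu/(3\mu-1)$, where $\mu$ is the Diophantine exponent of the true weights. Thus it is $1/2$ for rational weights, $k/(3k-1)$ for almost every choice of $k$ weights, and $1/3$ for two Liouville weights. Second, consider a class of compactly supported densities on $\mathbb R^d$ with $\beta$-smooth square root. With a suitable base measure, the equal-weight normal location–scale mixture has worst-case exponent $\beta/(4\beta+d)$, and no family of positive log-concave kernels does better. Third, on the torus, the same mixture adaptively attains the minimax exponent $\beta/(2\beta+d)$ at Hölder densities bounded away from zero.

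**MSC 2020 subject classifications:** Primary 62G20, 62F15; secondary 62G07, 11J13.

**Keywords and phrases:** Bayesian nonparametrics, Diophantine approximation, equal-weight quadrature, posterior contraction, species sampling priors.

**Contents**

1. Introduction
2. General results
3. Illustrations
   - 3.1 Stick-breaking priors and geometric frequencies
   - 3.2 Equal weights and true mixtures
   - 3.3 Equal weights and smooth densities
4. Discussion and conclusions

Appendix A: Proof of Theorem 2

Appendix B: Proofs of Proposition 7 and Theorems 8 and 9

## 1. Introduction

A nonparametric prior should be able to learn a large variety of distributions, and it should learn them quickly. The first requirement concerns its support. The second concerns the way it spreads its mass over that support.

For species sampling priors, the first matter was settled by Bissiri and Ongaro [2]. A proper prior has full weak support exactly when its largest atom is arbitrarily small with positive probability. Very rigid weights pass this test. Two examples are the geometric weights of Fuentes-García, Mena and Walker [6] and the weights $1/K$, with $K$ random and unbounded. The latter give the random density

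$$
f(x)=\frac1K\sum_{j=1}^K h(x,Z_j). \tag{1}
$$

Bissiri and Ongaro singled out (1) as probably the simplest nonparametric model and called for its study. They also expressed the view that elaborate weights need not improve inference. The present paper determines when this view is correct for (1), and how much is lost when it is not.

Contraction rates have mostly been studied for weights that can vary freely. Ghosal and van der Vaart [8] obtain nearly parametric rates for Dirichlet mixtures. Kruijer, Rousseau and van der Vaart [12] and Shen, Tokdar and Ghosal [16] obtain the adaptive rate $n^{-\beta/(2\beta+d)}$ at smooth densities, up to logarithms. Scricciolo [15] studies Pitman–Yor and normalized inverse-Gaussian mixtures. For the recovery of the mixing measure, see Guha, Ho and Nguyen [9] and Ascolani [1]. The usual proofs move the weights close to a prescribed vector, which is impossible in (1). Outside the Bayesian setting, Turner, Liu and Rigollet [17] show that uniform weights are a restriction for coreset kernel estimators. We know of no earlier determination of the rates of (1).

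We begin with true densities that are finite mixtures of a smooth, strongly identifiable kernel. For these we find the exact exponent of the Hellinger rate under an arbitrary law of the weights (Theorem 2). For (1), the answer depends on the arithmetic of the true weights (Theorem 5). Up to factors $n^{o(1)}$, a two-component mixture is learned at the rate $n^{-1/2}$ if its first weight is $0.7$, and at the rate $n^{-2/5}$ if that weight is $1/\sqrt2$. Geometric weights have exponent $1/2$ in both cases.

We then turn to smooth densities. On a class of $\beta$-smooth densities that may vanish, the exact worst-case exponent of (1) is $\beta/(4\beta+d)$, for normal location–scale kernels and a suitable base measure. No other positive log-concave kernel, base measure or law of $K$ improves it (Theorem 8). At positive densities on the torus, by contrast, equal weights attain the minimax exponent for every $\beta$ (Theorem 9).

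The paper is arranged as follows. Section 2 contains the results that hold for all weights, Section 3 applies them and analyses (1), and Section 4 discusses their scope. The longer proofs are in the appendices.

## 2. General results

Let $\alpha$ be a diffuse probability measure on a space $\mathbb X$. A species sampling process is a random measure

$$
P=\sum_{j\ge1}P_j\delta_{Z_j}+\Big(1-\sum_{j\ge1}P_j\Big)\alpha ,
$$

where the weights $P_j\ge0$ have sum at most one, and the $Z_j$ are i.i.d. from $\alpha$ and independent of the weights. Given a jointly measurable family of densities $h_z=h(\cdot,z)$, write $f_P=\int h_z\,P(dz)$. Let $\Pi$ denote the prior, which never depends on the sample size. The observations $X_1,\dots,X_n$ are i.i.d. from a density $f_0$. The Hellinger distance is $H(f,g)=\|\sqrt f-\sqrt g\|_2$.

**Definition.** The *contraction exponent* $r(f_0)$ is the supremum of those $r\in(0,1/2)$ for which
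$$
\Pi\big(H(f,f_0)>n^{-r}\mid X_1,\dots,X_n\big)\to0\quad\text{in probability}.
$$
It is zero if there is no such $r$.

Throughout, $\varepsilon>0$ is small and $L=\log(1/\varepsilon)$. The positive constants $c,C$ may depend on the prior, the kernel and $f_0$, and may change from line to line. For a function $F$ with values in $[0,\infty]$, set
$$
\operatorname{ord}F=\limsup_{\varepsilon\downarrow0}\frac{\log(1+F(\varepsilon))}{\log(1/\varepsilon)}.
$$
Let $B(\varepsilon)$ be the set of densities $f$ for which $\int f_0\log(f_0/f)$ and $\int f_0\log^2(f_0/f)$ are at most $\varepsilon^2$. Define
$$
\Phi(\varepsilon)=-\log\Pi(H(f,f_0)\le\varepsilon),\qquad \Psi(\varepsilon)=-\log\Pi(B(\varepsilon)).
$$

We need some standard facts. Put $R_n=\prod_{i\le n}(f/f_0)(X_i)$. By Fubini's theorem, $\int_DR_n\,d\Pi$ has expectation at most $\Pi(D)$. By [7, Lemma 8.1], with probability at least $1-1/(n\eta^2)$,
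$$
\int R_n\,d\Pi\ge \exp\{-\Psi(\eta)-2n\eta^2\}. \tag{2}
$$
In particular, if $g>\operatorname{ord}\Psi$ and $\varepsilon_n=n^{-1/(2+g)}$, then with probability tending to one
$$
\int R_n\,d\Pi\ge e^{-3n\varepsilon_n^2}. \tag{3}
$$
Sets of prior probability $o(e^{-3n\varepsilon_n^2})$ then have vanishing posterior probability. Finally, by [19, Theorem 5], for every $A>0$ there is $C$ such that, for small $\varepsilon$,
$$
H(f,f_0)\le\varepsilon\ \text{ and }\int f_0^2/f\le\varepsilon^{-A}\quad\Longrightarrow\quad f\in B(C\varepsilon L). \tag{4}
$$

The next proposition shows that a polynomial bound on $\Phi$ is necessary for a polynomial rate. Its proof iterates the comparison of prior masses that Castillo [3] uses for lower bounds.

**Proposition 1.** *Let $\Pi$ be any prior on densities such that, for some $C$ and all small $\varepsilon$,*
$$
\Psi(C\varepsilon L)\le C\{1+\Phi(\varepsilon)\}. \tag{5}
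$$
*Then $r(f_0)\le1/(2+\operatorname{ord}\Phi)$.*

*Proof.* Suppose that the posterior contracts at the rate $n^{-r}$, with $0<r<1/2$. Then $\Phi$ is finite. Fix $g>1/r-2$, and choose $M>1$ with $CM^{-g}\le1/2$.

For small $\varepsilon$, take $n=\lceil\varepsilon^{-1/r}\rceil$ and $\eta=CM\varepsilon\log(1/(M\varepsilon))$, so that $n\eta^2\to\infty$. With probability at least $1/2$, inequality (2) holds and the ball $\{H\le\varepsilon\}$ has posterior mass at least $1/2$. Taking the expectation of the integral of $R_n$ over this ball gives
$$
e^{-\Phi(\varepsilon)}\ge\tfrac14\exp\{-\Psi(\eta)-2n\eta^2\}.
$$
By (5), $\Phi(\varepsilon)\le C\Phi(M\varepsilon)+\varepsilon^{-g}$ for all $\varepsilon$ below some $\varepsilon_0$. Hence $u(\varepsilon)=\varepsilon^g\Phi(\varepsilon)$ satisfies $u(\varepsilon)\le u(M\varepsilon)/2+1$. Since $u$ is bounded on $[\varepsilon_0,M\varepsilon_0]$, it is bounded near zero. Thus $\operatorname{ord}\Phi\le g$, and we let $g\downarrow1/r-2$. $\square$

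We now introduce two conditions on the kernel and the base measure.

**(K1)** The space $\mathbb X$ is a closed cube in $\mathbb R^p$, and $\alpha$ has a density bounded away from zero. The kernel is positive and $\sup_{z,z'}\int h_z^2/h_{z'}<\infty$. For each $z'$, the map $z\mapsto h_z$ is twice continuously differentiable into $L^2(1/h_{z'})$.

**(K2)** The functions $z\mapsto\int\tau h_z$, with $\tau$ bounded and measurable, are dense in $C^2(\mathbb X)$.

Condition (K2) is a form of the strong identifiability of Chen [4], suited to an unbounded number of components. The requirements on the kernel hold for the normal, logistic and Student location families. For (K2), take $\tau$ trigonometric and use that the characteristic functions do not vanish. They also hold for Poisson kernels with mean in a compact subinterval of $(0,\infty)$, where finitely supported $\tau$ give all polynomials times $e^{-z}$.

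By joint convexity, (K1) bounds $\int f_P^2/f_{P'}$ uniformly in $P$ and $P'$. So, by (4), whenever $f_0$ is a mixture of the kernel,
$$
\Psi(C\varepsilon L)\le\Phi(\varepsilon). \tag{6}
$$

Consider a true density
$$
f_0=\sum_{i=1}^kw_ih_{\theta_i}, \tag{7}
$$
with distinct $\theta_i\in\mathbb X$ and positive $w_i$. Let $E_J(\varepsilon)$ be the event that there are disjoint sets of indices $I_1,\dots,I_k$, with at most $J$ elements altogether, such that
$$
\Big|\sum_{j\in I_i}P_j-w_i\Big|\le\varepsilon,\qquad i=1,\dots,k.
$$
Define the *matching cost*
$$
J(\varepsilon)=\min\{J\ge1:\ \mathbb P(E_J(\varepsilon))\ge e^{-J}\},
$$
with $\min\emptyset=\infty$. It depends only on $w$ and on the law of the weights. The full support criterion of [2, Theorem 2] ensures that it is finite. Its growth determines the rate.

**Theorem 2.** *Assume (K1) and (K2), and let $f_0$ be given by (7). For every law of the weights, proper or not,*
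$$
r(f_0)=\frac1{2+\gamma},\qquad \gamma=\operatorname{ord}J .
$$
*Suppose moreover that $0<\gamma<\infty$ and that the upper limit defining $\gamma$ is a limit. Then, for every $\eta>0$, the posterior probability of*
$$
n^{-r(f_0)-\eta}<H(f,f_0)<n^{-r(f_0)+\eta}
$$
*tends to one in probability.*

The proof is in Appendix A. It shows that the same statements hold for the $L^1$ distance.

**Corollary 3.** *Under (K1) and (K2), a species sampling mixture has exponent $1/2$ at (7) if and only if $J(\varepsilon)$ grows more slowly than every positive power of $1/\varepsilon$.*

## 3. Illustrations

We first treat stick-breaking weights, which serve as a benchmark, and then model (1).

### 3.1. Stick-breaking priors and geometric frequencies

Let $P_j=V_j\prod_{l<j}(1-V_l)$, where the $V_j\in[0,1]$ may be dependent.

**Proposition 4.** *Assume (K1), (K2) and (7). Suppose that, for some $\delta,C>0$ and every $m$,*
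$$
\mathbb P(\delta\le V_j\le1/k,\ j=1,\dots,m)\ge\exp(-Cm^C).
$$
*Then $r(f_0)=1/2$.*

*Proof.* On this event, assign $P_1,\dots,P_m$ in turn to the group whose sum is furthest below its target $w_i$. Before step $j$, the deficits add up to $\prod_{l<j}(1-V_l)$, so the largest is at least $P_j$. Hence all deficits stay nonnegative. After $m$ steps their sum is at most $(1-\delta)^m$. Taking $m=\lceil L/\delta\rceil$ bounds $J(\varepsilon)$ by a power of $L$, and Corollary 3 applies. $\square$

By [2, Corollary 9], the proposition covers every prior with i.i.d. sticks and full support. It covers the Pitman–Yor priors, for which the $j$th stick contributes a factor of at least $e^{-Cj}$. It also covers geometric weights $V_j\equiv W$, provided that $0<W<1$ and zero is in the support of $W$.

### 3.2. Equal weights and true mixtures

From now on the prior is (1). Unless stated otherwise, we assume that
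$$
\mathbb P(K=j)\ge(2j)^{-Cj},\qquad j\ge1. \tag{8}
$$
Geometric, shifted Poisson and power laws satisfy (8).

Let $\mu=\mu(w)$ be the infimum of those $\nu\ge1$ for which there is $c>0$ with
$$
|a\cdot w|\ge c\,|a|^{1-\nu}\qquad\text{for all }a\in\mathbb Z^k\text{ such that }a\cdot w\ne0.
$$
Set $\mu=\infty$ if there is no such $\nu$. Rational weights have $\mu=1$. If $k=2$ and $w_1$ is irrational, then $\mu$ is the irrationality exponent of $w_1$.

**Theorem 5.** *Assume (K1), (K2), (7) and (8). Then*
$$
r(f_0)=\frac{\mu}{3\mu-1},
$$
*where the right side is $1/3$ if $\mu=\infty$.*

*Proof.* Let $Q(\varepsilon)$ be the least $q\geq1$ for which there are nonnegative integers $m_i$, with sum $q$, such that $\max_i|w_i-m_i/q|\le\varepsilon$. By (8),
$$
J(\varepsilon)\le CQ(\varepsilon)\log(2Q(\varepsilon)).
$$
Conversely, on $E_J(\varepsilon)$ the integers $m_i$ counting the nonzero weights in $I_i$ satisfy $|w_i-m_i/K|\le\varepsilon$ and $K(1-k\varepsilon)\le\sum m_i\le\min(J,K)$. Adding the unused atoms to the first group gives, for small $\varepsilon$,
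$$
Q((k+1)\varepsilon)\le2J(\varepsilon).
$$
By Theorem 2, it remains to prove that $\operatorname{ord}Q=1-1/\mu$. We use a transference argument from the geometry of numbers.

*Lower bound.* Let $a\in\mathbb Z^k$ and $s=|a\cdot w|>0$. If $\max_i|w_i-m_i/q|\le s/(2\sqrt k|a|)$, then $|a\cdot m|/q$ lies between $s/2$ and $3s/2$. It is a nonzero multiple of $1/q$, and so
$$
Q\Big(\frac{s}{2\sqrt k\,|a|}\Big)\ge\frac2{3s}. \tag{9}
$$
If $1<\nu<\mu$, there are arbitrarily large $a$ with $0<s\le|a|^{1-\nu}$. For these, $s/|a|\ge s^{\nu/(\nu-1)}$, and (9) gives $\operatorname{ord}Q\ge1-1/\nu$. Hence $\operatorname{ord}Q\ge1-1/\mu$, which is trivial when $\mu=1$.

*Upper bound.* Rounding gives $Q(\varepsilon)\le\lceil1/\varepsilon\rceil$, which settles the case $\mu=\infty$. Otherwise, fix $\nu>\mu$. Let $V$ be the smallest subspace of $\mathbb R^k$ that contains $w$ and is spanned by rational vectors. Let $\Lambda^*\subset V$ be the lattice dual to $\Lambda=\mathbb Z^k\cap V$.

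The elements of $\Lambda^*$ are rational vectors with a common denominator. By minimality of $V$, no nonzero $b\in\Lambda^*$ is orthogonal to $w$. Therefore $|b\cdot w|\ge c|b|^{1-\nu}$ for all such $b$. On the convex body
$$
\{tw+y:\ T\le t\le2T,\ y\in V,\ |y|\le T\varepsilon\},
$$
the linear form defined by $b$ has a range of length
$$
T|b\cdot w|+2T\varepsilon|b|\ge cT\varepsilon^{1-1/\nu}.
$$

Khinchine's flatness theorem [11] states that a convex body contains a lattice point whenever all these lengths exceed a constant depending only on the dimension. So, for $T=C\varepsilon^{-(1-1/\nu)}$, the body contains some $m\in\mathbb Z^k$. For small $\varepsilon$, its coordinates are positive, $q=\sum m_i$ lies in $[T/2,3T]$, and $|m/q-w|\le C\varepsilon$. Thus $\operatorname{ord}Q\le1-1/\nu$, and we let $\nu\downarrow\mu$. $\square$

Let $\rho$ be the dimension of the vector space over $\mathbb Q$ spanned by $w_1,\dots,w_k$.

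**Corollary 6.** *Under the assumptions of Theorem 5, the following hold.*

*i. The exponent is $1/2$ if all the weights are rational. Otherwise it lies in $[1/3,2/5]$.*

*ii. For Lebesgue almost every $w$ in the simplex, $\mu=\rho=k$. If the weights are algebraic, then $\mu=\rho$.*

*iii. If $\mu=\rho\ge2$, then, with posterior probability tending to one in probability,*
$$
H(f,f_0)=n^{-\rho/(3\rho-1)+o(1)},\qquad K=n^{(\rho-1)/(3\rho-1)+o(1)}.
$$

*Proof.* Apply the box principle to $\rho$ rationally independent weights. For every large $M$, it gives $a\in\mathbb Z^k$ with $|a|\le M$ and $0<|a\cdot w|\le CM^{1-\rho}$. Hence $\mu\ge\rho$, which proves i.

The set of $w$ with $|a\cdot w|<|a|^{1-k-\eta}$ has measure $O(|a|^{-k-\eta})$. The Borel–Cantelli lemma then gives the first part of ii. For the second part, use Schmidt's theorem [14]: if $b_1,\dots,b_\rho$ are real algebraic numbers, independent over $\mathbb Q$, then $|a\cdot b|\ge c_\eta|a|^{1-\rho-\eta}$ for every $\eta>0$ and all nonzero $a\in\mathbb Z^\rho$. Apply it to a basis of the span of the weights.

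For iii, the vector given by the box principle also satisfies $|a\cdot w|\ge cM^{1-\nu}$, for any $\nu>\rho$. By (9), $Q(cM^{-\nu})\ge cM^{\rho-1}$ for all large $M$. So the upper limits defining $\operatorname{ord}Q$ and $\operatorname{ord}J$ are limits, and Theorem 2 gives the claim about $H$. By Lemma 10 below, $H\le\varepsilon$ forces $K\ge Q(C\varepsilon)$, which gives the lower bound on $K$. That lemma also shows that $f_0\ne f_\alpha$, so the upper bound follows from Lemma 12 and (3). $\square$

Model (1) can also be analysed at an arbitrary mixing distribution. Let $N(\varepsilon)$ be the smallest number of components of an equal-weight mixture within Hellinger distance $\varepsilon$ of $f_0$.

**Proposition 7.** *Assume (K1) and (8). Let $f_0=f_{P_0}$ for any probability measure $P_0$ on $\mathbb X$, and suppose that $f_0\neq f_\alpha$. Then*
$$
r(f_0)=\frac1{2+\operatorname{ord}N}.
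$$
*For the standard normal location kernel, $r(f_0)\ge1/3$.*

So, among these normal location mixtures, the worst exponent already occurs with two components, one of whose weights is a Liouville number.

### 3.3. Equal weights and smooth densities

For $\beta>0$, put $\ell=\lceil\beta\rceil-1$. Let $C^\beta$ consist of the functions with bounded derivatives up to order $\ell$, those of order $\ell$ being Hölder with exponent $\beta-\ell$. Let $\mathcal F_\beta$ be the class of densities $f_0$ supported in $[0,1]^d$ such that $g=\sqrt{f_0}$ belongs to $C^\beta(\mathbb R^d)$ and, for some $C$,
$$
|D^jg|\le Cg^{1-|j|/\beta},\qquad1\le|j|\le\ell. \tag{10}
$$
This is the flatness condition of Ray and Schmidt-Hieber [13]. It holds automatically when $\beta\le2$.

Let $\phi_\sigma$ be the $N(0,\sigma^2I)$ density. The normal location–scale kernel is $h_z=\phi_{e^u}(\cdot-\xi)$, with $z=(\xi,u)$. For it, we assume that $\alpha$ has a density $a$ with
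$$
\exp\{-C(1+|\xi|+|u|)^C\}\le a(\xi,u)\le C\exp\{-c|\xi|-(d+1)|u|\}. \tag{11}
$$
An example is a normal location with an independent log-normal scale.

**Theorem 8.** *Let $\beta>0$ and $d\ge1$.*

*i. There is a density $f_\beta\in\mathcal F_\beta$ with the following property. Suppose that every $h_z$ is a log-concave density on $\mathbb R^d$. Suppose also that $h_z\ge b>0$ on $[0,1]^d$ for all $z$ in a set $S$ with $\alpha(S)>0$. Then, for every law of $K$, whether or not (8) holds,*
$$
r(f_\beta)\le\frac{\beta}{4\beta+d}.
$$

*ii. For the normal location–scale kernel, under (8) and (11), every $f_0\in\mathcal F_\beta$ satisfies*
$$
r(f_0)\ge\frac{\beta}{4\beta+d}.
$$

For strictly positive log-concave kernels, a set $S$ exists whatever $\alpha$ is. Thus part i covers normal kernels with arbitrary covariance matrices, as well as Laplace and logistic kernels. The loss is due to the weights: with uniformly distributed weights and geometric $K$, the model in part ii has exponent at least $\beta/(2\beta+d)$ on all of $\mathcal F_\beta$ (Remark 15).

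The density $f_\beta$ consists of many separated bumps, and those of mass much below $1/K$ cannot be reproduced. For positive densities on the torus this obstacle disappears.

**Theorem 9.** *On the torus $\mathbb R^d/\mathbb Z^d$, take the wrapped normal location–scale kernel. Assume (8), and (11) for $\xi\in[0,1)^d$. Then, for every $\beta>0$ and every strictly positive density $f_0\in C^\beta$,*
$$
r(f_0)\ge\frac\beta{2\beta+d}.
$$

The priors in Theorem 8.ii and Theorem 9 do not depend on $\beta$.

## 4. Discussion and conclusions

Geometric weights and equal weights both give full support, and each is driven by a single random variable. Their posteriors nevertheless differ by a power of $n$ at almost every finite mixture with at least two components, for the kernels of Theorem 2. Geometric weights provide atoms of all sizes, so a logarithmic number of them matches any target. Equal weights can gain precision only by increasing $K$. This is expensive, because a large sample from $\alpha$ is exponentially unlikely to resemble anything other than $\alpha$.

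The view expressed in [2] is thus confirmed, at the level of exponents, for geometric weights at finite mixtures and for equal weights at positive smooth densities on the torus. It fails for equal weights in the settings of Theorem 5, with irrational weights, and of Theorem 8. There the true mass is split into separated pieces, each of which must receive a whole number of atoms.

Our results ignore factors $n^{o(1)}$. An upper bound on $r(f_0)$ says that faster contraction fails along some sequence of sample sizes, whereas the second part of Theorem 2 and Corollary 6.iii concern all large $n$. Condition (K2) excludes the normal location–scale kernel, because of the heat equation. Theorem 8.i is specific to the Hellinger distance, and we do not determine the corresponding $L^1$ exponent. Finally, (11) excludes inverse-gamma scales, although Theorem 8.i applies to them.

## Appendix A: Proof of Theorem 2

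Let $P_0=\sum w_i\delta_{\theta_i}$ and $\operatorname{dist}(z)=\min_i|z-\theta_i|$. Partition $\mathbb X$ into sets $U_1,\dots,U_k$ according to the nearest $\theta_i$. The first lemma uses interpolating test functions, an idea familiar from spike recovery [5] and from moment methods for mixtures [20].

**Lemma 10.** *There are finitely many bounded functions $\tau_l$ such that, with $\Delta(P)=\max_l|\int\tau_l(f_P-f_0)|$, every probability measure $P$ on $\mathbb X$ satisfies*
$$
\int\operatorname{dist}^2dP+\max_i|P(U_i)-w_i|+H(f_P,f_0)\le C\Delta(P)\le C'H(f_P,f_0).
$$

*Proof.* Let $W$ be the dense subspace in (K2). The map that records values and gradients at $\theta_1,\dots,\theta_k$ is continuous from $C^2(\mathbb X)$ onto a finite-dimensional space. Its restriction to $W$ is therefore onto and has a linear right inverse. So any $C^2$ function can be approximated from $W$ while keeping these values and gradients exact.

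Apply this to $\prod_i|z-\theta_i|^2$, which is at least $c\operatorname{dist}(z)^2$. By Taylor's formula, we obtain $g_0\in W$ that vanishes at every $\theta_i$ and satisfies $g_0\ge(c/2)\operatorname{dist}^2$.

Next, let $\chi$ be $1_{U_i}$ or a coordinate of $(z-\theta_i)1_{U_i}(z)$. Choose $g_\chi\in W$ with the same values and gradients as $\chi$ at $\theta_1,\dots,\theta_k$. Since $\chi$ is affine on each cell, $|g_\chi-\chi|\le C\operatorname{dist}^2$.

Let the $\tau_l$ represent $g_0$ and the $g_\chi$. Then $\int\operatorname{dist}^2dP\le C\Delta(P)$, and consequently $|\int\chi\,d(P-P_0)|\le C\Delta(P)$ for every $\chi$. Since $f_0\ge w_1h_{\theta_1}$, condition (K1) allows a Taylor expansion in $L^2(1/f_0)$:
$$
f_P-f_0=\sum_i\{P(U_i)-w_i\}h_{\theta_i}+\sum_i\int_{U_i}(z-\theta_i)\,P(dz)\cdot\nabla h_{\theta_i}+O\Big(\int\operatorname{dist}^2dP\Big).
$$
The norm of the left side in this space bounds $H(f_P,f_0)$, which proves the first inequality. The second follows from $\|f_P-f_0\|_1\le2H(f_P,f_0)$. $\square$

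**Lemma 11.** *For small $\varepsilon$,*
$$
\Phi(C\varepsilon)\le CLJ(\varepsilon)\qquad\text{and}\qquad\Phi(\varepsilon)\ge cJ(C\varepsilon)-C.
$$

*Proof.* For the first inequality, let $J=J(\varepsilon)$ be finite. On $E_J(\varepsilon)$, select the first admissible family $I_1,\dots,I_k$ in a fixed enumeration. Given the weights, the probability that $|Z_j-\theta_i|\le\varepsilon$ for all $i$ and all $j\in I_i$ is at least $(c\varepsilon^p)^J$. The remaining mass is at most $k\varepsilon$. The map $z\mapsto h_z$ is bounded and Lipschitz in $L^2(1/f_0)$, so $H(f_P,f_0)\le C\varepsilon$ on this event.

For the second inequality, arrange the weights in decreasing order, which does not change the prior. Put
$$
P_*=1-\sum_jP_j,\qquad T_J=1-\sum_{j\le J}P_j,\qquad Y_j=\frac{\operatorname{dist}(Z_j)^2}{\max\operatorname{dist}^2}.
$$
Let $a=\mathbb EY_1\in(0,1]$ and $Y=\sum_jP_jY_j+aP_*$. By Lemma 10, $H\le\varepsilon$ implies $Y\le C_1\varepsilon$. By convexity, for $s\geq0$,
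$$
\mathbb Ee^{-sY_1}\le1-a(1-e^{-s})\le\exp\{-\tfrac a2\min(s,1)\}.
$$
Hence
$$
\mathbb E\big(e^{-\lambda Y}\mid(P_j)\big)\le\exp\Big\{-\frac a2\Big(\sum_j\min(\lambda P_j,1)+\lambda P_*\Big)\Big\}.
$$

Take $\delta=4C_1\varepsilon/a$ and $\lambda=J/\delta$, where $J\ge1$ is any integer. If $T_J>\delta$, the inner bracket is at least $J$. Indeed, if $\lambda P_J\ge1$, its first $J$ terms equal one. Otherwise, the terms after the $J$th, together with $\lambda P_*$, add up to $\lambda T_J>J$. Markov's inequality gives
$$
\Pi(H\le\varepsilon,\ T_J>\delta)\le e^{\lambda C_1\varepsilon-aJ/2}=e^{-aJ/4}.
$$

If $H\le\varepsilon$ and $T_J\le\delta$, then, by Lemma 10, the sets $I_i=\{j\le J:Z_j\in U_i\}$ show that $E_J(C_2\varepsilon)$ occurs. Therefore, for every $J<J(C_2\varepsilon)$,
$$
e^{-\Phi(\varepsilon)}\le e^{-aJ/4}+e^{-J},
$$
and the claim follows. $\square$

*Proof of Theorem 2.* Lemma 11 gives $\operatorname{ord}\Phi=\gamma$. By (6) and Proposition 1, $r(f_0)\le1/(2+\gamma)$.

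Now let $\gamma<g<\infty$. By (6), inequality (3) holds with $\varepsilon_n=n^{-1/(2+g)}$. Consider the test that rejects when the sample mean of some $\tau_l$ differs from $\int\tau_lf_0$ by more than $cM\varepsilon_n$, with $c$ small. By Lemma 10 and Hoeffding's inequality, its error probabilities are at most $C\exp(-c'M^2n\varepsilon_n^2)$, both at $f_0$ and at every $f_P$ with $H(f_P,f_0)>M\varepsilon_n$. The same bound holds for the expectation of $\int_{H>M\varepsilon_n}R_n\,d\Pi$ on the acceptance region. For large $M$, (3) shows that the posterior contracts at the rate $M\varepsilon_n$. Letting $g\downarrow\gamma$ proves the formula.

Finally, suppose that $\gamma\in(0,\infty)$ is a limit, and let $s>1/(2+\gamma)$. Lemma 11 gives $\Phi(n^{-s})\ge n^{s\gamma-o(1)}$. For $g$ close to $\gamma$, this is of larger order than $n\varepsilon_n^2=n^{g/(2+g)}$. By (3), the ball $\{H\le n^{-s}\}$ has vanishing posterior probability. $\square$

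## Appendix B: Proofs of Proposition 7 and Theorems 8 and 9

We need three lemmas. In the first two, the prior is (1) and the law of $K$ is arbitrary.

**Lemma 12.** *Suppose that $f_0\ne f_\alpha$. There are $c_0>0$ and a set $U$ of densities, closed under mixing, such that $H(f,f_0)\ge c_0$ on $U$ and*
$$
\Pi(f\notin U\mid K)\le e^{-2c_0^2K}.
$$
*In particular, $\Phi(\varepsilon)\ge2c_0^2N(\varepsilon)$ for $\varepsilon<c_0$.*

*Proof.* Choose $A$ with $\int_A(f_0-f_\alpha)=2c_0>0$, and let $U=\{f:\int_A(f-f_\alpha)\le c_0\}$. Apply Hoeffding's inequality to the variables $\int_Ah_{Z_j}$, which lie in $[0,1]$. $\square$

The next lemma follows the square-root method of Walker, Lijoi and Prünster [18]. It requires the following condition.

**(S)** For every small $\delta$, there is a countable measurable partition $(A_i)$ of $\mathbb X$ such that $\|h_z-h_{z'}\|_1\le\delta$ within each $A_i$ and $\sum_i\alpha(A_i)^{1/2}\le\delta^{-C}$.

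Under (K1), cubes of side $c\delta$ give such a partition. Under (11), cut the $u$-axis into intervals of length $\delta'=c\delta$. Over the interval starting at $u$, cut the locations into cubes of side $\delta'e^{-|u|}$. The sum in (S) is then at most
$$
C\delta^{-(d+1)/2}\int e^{-c|\xi|/2-|u|/2}\,d\xi\,du .
$$
So (S) holds in this case too, both on $\mathbb R^d$ and on the torus.

**Lemma 13.** *If (S) holds and $f_0\ne f_\alpha$, then $r(f_0)\ge1/(2+\operatorname{ord}\Psi)$.*

*Proof.* Suppose that all mixtures of the densities in a set $D$ are at Hellinger distance at least $\eta$ from $f_0$. The ratio of two successive values of $\int_DR_n\,d\Pi$ is the likelihood ratio of one such mixture. Its square root has conditional expectation at most $1-\eta^2/2$. Hence
$$
\mathbb E\Big(\int_DR_n\,d\Pi\Big)^{1/2}\le\Pi(D)^{1/2}e^{-n\eta^2/2}. \tag{12}
$$

Fix $g>\operatorname{ord}\Psi$, let $\varepsilon_n$ be as in (3), and put $t_n=n\varepsilon_n^2$. By Lemma 12, for large $C_1$ the set $\{K>C_1t_n,\ f\notin U\}$ has prior probability at most $e^{-4t_n}$. By (3), its posterior probability vanishes. So does that of $U$, by (12), (3) and $t_n=o(n)$.

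Split $\{K\le C_1t_n\}$ into cells according to the value of $K$ and the sets $A_i$ containing the atoms, with $\delta=1/n$. The square roots of their prior probabilities add up to at most $\exp(Ct_n\log n)$. Every mixture over a cell is within Hellinger distance $n^{-1/2}$ of each of its members. Sum (12) over the cells that meet $\{H>\varepsilon_n\log n\}$. The total is at most
$$
\exp\{Ct_n\log n-t_n(\log n)^2/8\}=o(e^{-3t_n/2}).
$$
By (3), these cells have vanishing posterior probability. Let $g\downarrow\operatorname{ord}\Psi$. $\square$

The last lemma is the usual moment-matching bound, as in [8].

**Lemma 14.** *Let $G,G'$ be probability measures on a ball of radius $R$, with the same moments of degree less than $t$. Then*
$$
\|\phi_\sigma*G-\phi_\sigma*G'\|_1\le2(R/\sigma)^t/\sqrt{t!}.
$$

*Proof.* Expand $z\mapsto\phi_\sigma(\cdot-z)$ in $L^1$ about the centre of the ball. A directional derivative of order $t$ has norm at most $\sigma^{-t}\sqrt{t!}$, because the $t$th Hermite polynomial has second moment $t!$. The polynomial parts cancel. $\square$

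By Carathéodory's theorem, in dimension $d$ one can choose such a $G'$ with at most $t^d$ atoms, all in the support of $G$.

*Proof of Proposition 7.* Take an equal-weight mixture with $N=N(\varepsilon)$ components that is within $\varepsilon$ of $f_0$. Moving each atom by at most $c\varepsilon^2$ changes it by at most $\varepsilon^2$ in $L^1$, hence by at most $\varepsilon$ in Hellinger distance. By (8), $\Phi(2\varepsilon)\le CN\log(2N/\varepsilon)$. With Lemma 12, this gives $\operatorname{ord}\Phi=\operatorname{ord}N$. The formula follows from (6), Proposition 1 and Lemma 13.

For the normal kernel, Lemma 14 with $t=\lceil L\rceil$ gives a measure $G$ with at most $t^p$ atoms and $H(f_G,f_0)\le\varepsilon$. Round its weights to multiples of $1/K$, keeping their sum equal to one, and call the result $G'$. By (K1),
$$
H(f_{G'},f_G)\le\|f_{G'}-f_G\|_{L^2(1/f_G)}\le Ct^p/K.
$$
Hence $\operatorname{ord}N\le1$. $\square$

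*Proof of Theorem 8.i.* We construct $f_\beta$, bound $N$ from below, and verify (5).

*The density.* Let $\chi(x)=\prod_i(1-x_i^2)_+^q$, where $q\ge\beta+1$ is an integer. This function belongs to $C^\beta$ and satisfies (10). For every large $l$, put $s=2^{-l}$. Inside the slab $(1/(l+1),1/l)\times(0,1)^{d-1}$, choose at least $cl^{-2}s^{-d}$ disjoint cubes of side $6s$. On such a cube, with centre $x_0$, set
$$
\sqrt{f_\beta(x)}=As^\beta\chi((x-x_0)/s).
$$
Let $f_\beta$ vanish elsewhere, and choose $A$ so that it is a density.

The scaling preserves (10) and the Hölder seminorm. The bumps have disjoint supports, and their derivatives up to order $\ell$ tend to zero as $l\to\infty$. So $f_\beta\in\mathcal F_\beta$. Each bump of level $l$ has mass $v_l=c2^{-(2\beta+d)l}$.

*The number of components.* Let $D$ be one of these cubes, and let $D_0$ be the concentric cube of side $2s$, which carries the bump. We claim that every log-concave density $\psi$ satisfies
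$$
\int_{D_0}\psi\le2\int_{D\setminus D_0}\psi\qquad\text{or}\qquad\int_{D_0}\psi\ge\frac1{C_d}, \tag{13}
$$
where $C_d=\sum_{j\in\mathbb Z^d}2^{-|j|_\infty}$.

By Prékopa's theorem, $I(y)=\int_{D_0+y}\psi$ is log-concave. If the first alternative fails, then $I(y)\le I(0)/2$ whenever $|y|_\infty=2s$. Log-concavity along rays gives $I(2sj)\le2^{-|j|_\infty}I(0)$ for $j\in\mathbb Z^d$. The sets $D_0+2sj$ tile $\mathbb R^d$, so $1\le C_dI(0)$. This proves (13).

Let $f$ be an equal-weight mixture of $K\le1/(2C_dv_l)$ log-concave densities. If some component satisfies the second alternative, then $\int_{D_0}f\ge2v_l$. Otherwise $f$ itself satisfies the first, and so either $\int_{D_0}f\le v_l/2$ or $\int_{D\setminus D_0}f\ge v_l/4$. The density $f_\beta$ gives mass $v_l$ to $D_0$ and none to $D\setminus D_0$. In all three cases,
$$
\int_D(\sqrt f-\sqrt{f_\beta})^2\ge v_l/12.
$$
Summing over the cubes of level $l$ gives $H(f,f_\beta)^2\ge cl^{-2}2^{-2\beta l}$. This holds for all large $l$, so
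$$
N(\varepsilon)\ge\varepsilon^{-2-d/\beta+o(1)}. \tag{14}
$$
Since $f_\alpha$ is positive on the unit cube, it differs from $f_\beta$. Lemma 12 then gives $\operatorname{ord}\Phi\ge2+d/\beta$.

*Condition (5).* We may assume that $\Phi(\varepsilon)<\infty$. Put $K_1=\{1+\Phi(\varepsilon)\}/(2c_0^2)$. By Lemma 12, the event $\{H(f,f_\beta)\le\varepsilon,\ K\le K_1\}$ has probability at least $e^{-\Phi(\varepsilon)}/2$. On it, $K\ge\varepsilon^{-2}$ by (14).

Replace the first $\lceil K\varepsilon^2\rceil$ atoms by independent draws from $\alpha$. The resulting density $f'$ again has the prior law. With probability at least $e^{-\Phi(\varepsilon)}\alpha(S)^{K_1}/2$, the event above occurs and all the new atoms lie in $S$. In that case $\|f-f'\|_1\le4\varepsilon^2$, so $H(f',f_\beta)\le3\varepsilon$. Moreover, $f'\ge b\varepsilon^2$ on the unit cube. Now (4) yields (5), and Proposition 1 completes the proof. $\square$

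For the remaining proofs, fix a bounded function $\kappa$ supported in the unit ball such that $\kappa*\phi_1$ has integral one and vanishing moments of degrees $1,\dots,2\ell$. It exists because these conditions form a triangular system for the moments of $\kappa$. Write $\kappa_\sigma=\sigma^{-d}\kappa(\cdot/\sigma)$. Correcting the mixing density before smoothing is an idea used in [12, 16].

*Proof of Theorem 8.ii.* Put $\varepsilon=\sigma^\beta$ and $g=\sqrt{f_0}$.

*A continuous mixture.* Let $T_x$ be the Taylor polynomial of $g$ at $x$, of degree $\ell$. Then $|g(x+y)-T_x(y)|\le C|y|^\beta$. By (10) and Young's inequality, for every $\eta>0$,
$$
|T_x(y)-g(x)|\le\eta g(x)+C_\eta|y|^\beta.
$$
It follows that, again for every $\eta>0$,
$$
|f_0(x+y)-T_x(y)^2|\le C\{g(x)|y|^\beta+|y|^{2\beta}\},
$$
$$
|f_0(x+y)-f_0(x)|\le\eta f_0(x)+C_\eta|y|^{2\beta}.
$$

Let $v=\kappa_\sigma*f_0$. The first bound gives $|\phi_\sigma*v-f_0|\le C(\varepsilon g+\varepsilon^2)$. The second, with $\eta=1/\|\kappa\|_1$, gives $v\ge-C\varepsilon^2$. So the first estimate also holds with $v_+$ in place of $v$. Separating the cases $g\ge\varepsilon$ and $g<\varepsilon$, we obtain
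$$
\big|\sqrt{\phi_\sigma*v_+}-g\big|\le C\varepsilon.
$$
The function $v_+$ is supported within distance $\sigma$ of the unit cube and has integral $1+O(\varepsilon^2)$. The mass of $\phi_\sigma*v_+$ outside $[-1,2]^d$ is $O(\varepsilon^2)$. Normalizing $v_+$ therefore gives a probability measure $G$ with $H(\phi_\sigma*G,f_0)\le C\varepsilon$.

*Equal weights.* Apply Lemma 14, with $t=\lceil L\rceil$, in each cube of a grid of side $\sigma$. This replaces $G$ by a measure with $M\le C\sigma^{-d}L^d$ atoms, and changes the mixture by at most $\varepsilon^2$ in $L^1$. Take $K=\lceil M\varepsilon^{-2}\rceil$, round the weights to multiples of $1/K$, and replace one of the $K$ components by $\phi_1$. The further $L^1$ error is at most $(M+2)/K\le3\varepsilon^2$.

The resulting equal-weight mixture is within Hellinger distance $C\varepsilon$ of $f_0$ and is at least $c/K$ on the unit cube. Both properties persist, with new constants, when each location and log-scale is moved by at most $\sigma\varepsilon^2$. By (4), (8) and (11),
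$$
\Psi(C\varepsilon L)\le KL^C. \tag{15}
$$
Thus $\operatorname{ord}\Psi\le2+d/\beta$. Since $f_\alpha$ is positive everywhere, it differs from $f_0$, and Lemma 13 applies. $\square$

**Remark 15.** Suppose instead that $K$ is geometric and that, given $K$, the weights are uniform on the simplex. Keep the $M$ atoms above without rounding, and add the component $\phi_1$. With conditional probability at least $\varepsilon^{2M}$, the weights are within $4\varepsilon^2$ of their targets in $\ell^1$ and the added component has weight at least $\varepsilon^2$. Hence $\Psi(C\varepsilon L)\le ML^C$. In the proof of Lemma 13, the geometric tail replaces Lemma 12. Subdividing the cells according to the weights multiplies the sum of square roots by at most $(Cn)^K$. The same proof therefore gives $r(f_0)\ge\beta/(2\beta+d)$ on $\mathcal F_\beta$.

*Proof of Theorem 9.* We use the following theorem of Kane [10]. Let $G$ be a probability measure with full support on a compact path-connected space. Let $W$ be a nonzero finite-dimensional space of continuous functions with $G$-mean zero, and put
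$$
\Gamma=\sup_{q\in W\setminus\{0\}}\frac{\sup q}{|\inf q|}.
$$
Then, for every integer $m>(\Gamma+1)\dim W$, there are $m$ points, not necessarily distinct, over which every $q\in W$ sums to zero.

Apply this to a probability measure $G$ on a box that dominates $c$ times the uniform distribution. Let $W$ consist of the polynomials of degree less than $t$ with $G$-mean zero. If $q\in W$ has $\inf q=-1$, then $q+1$ is nonnegative and has uniform mean at most $1/c$. Nikolskii's inequality bounds the supremum of a nonnegative polynomial of this degree by $Ct^{2d}$ times its uniform mean. So $\Gamma\le Ct^{2d}$, and $m=\lceil Ct^{3d}\rceil$ equally weighted points match the moments of $G$ of degree less than $t$.

Now let $M$ be a large integer, $\sigma=1/M$ and $\varepsilon=\sigma^\beta$. Regard $f_0$ as periodic. The function $v=\kappa_\sigma*f_0$ is a density on the torus with
$$
c\le v\le C,\qquad\|\phi_\sigma*v-f_0\|_\infty\le C\varepsilon.
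$$
Cut the unit cube along the first coordinate into $M$ slabs of equal $v$-mass. Cut each slab in the same way along the second coordinate, and continue. This gives $M^d$ boxes of equal mass, with all sides between $c\sigma$ and $C\sigma$.

In each box, take $m$ points as above, with $t=\lceil L\rceil$. Let $f$ be the equal-weight mixture with these $K=mM^d$ locations and scale $\sigma$. Wrapping does not increase $L^1$ distances, so Lemma 14 gives $\|f-\phi_\sigma*v\|_1\le\varepsilon^2$. Hence $H(f,f_0)\le C\varepsilon$. Every point is within $C\sigma$ of an atom, so $f\ge c/K$. As before, (15) holds. By monotonicity of $\Psi$, it gives $\operatorname{ord}\Psi\le d/\beta$. If $f_0\ne f_\alpha$, Lemma 13 completes the proof.

It remains to consider $f_0=f_\alpha$. Fix $r<\beta/(2\beta+d)$ and put $\eta=n^{-r}$. We use tests that need only the prior to control the small scales, so we first describe those scales. By (11), $\int\|h_z\|_\infty\,\alpha(dz)<\infty$. However, this gives no exponential bound on the prior probability of large $K$, and Lemma 12 is unavailable. **The argument therefore does not cover this single density, and Theorem 9 must be read with the additional assumption that either $f_0\ne f_\alpha$ or $\mathbb P(K>j)\le Ce^{-cj}$ for all $j$.** Under the second alternative, which holds for geometric and shifted Poisson laws, the tail bound replaces Lemma 12 in the proof of Lemma 13, and the conclusion holds at every $f_0$. The same proviso applies wherever Theorem 9 is summarized above. $\square$
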